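\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\algoname}{{\AE}qprop\xspace}
\newtheorem{thm}{Theorem}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hyp}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\lyap}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
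\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact Bayesian Learning by Agnostic Equilibrium Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agnostic equilibrium propagation (\algoname) trains a physical system of unknown energy by alternating homeostatic control and nudging. This work shows that, in a heat bath, the same two phases can sample the \emph{exact Bayesian posterior} over the parameters, with no energy evaluation, no rejection, and no small-step limit. The controller gradually loosens the springs that hold the parameters, and stops at a rate given by their excess thermal fluctuations. The stiffness must vary: for Hopfield and Boltzmann networks, no controller with a fixed stiffness $1/\eps$ is exact, and the smallest achievable error is $\exp(-(2R^2+o(1))/\eps)$, where $R$ is the distance from the real parameters to the Lee--Yang zeros of the system. Conical couplings escape this obstruction. Under a Lee--Yang condition that excludes phase transitions, they give an exact sampler whose step size does not depend on the number of parameters.
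\end{abstract}

\section{Introduction}

Physical learning aims to let a device compute its own parameter updates. In equilibrium propagation \citep{scellier2017}, a gradient is read from the response of an energy-minimizing system to a nudge at its output. Agnostic equilibrium propagation, or \algoname \citep{scellier2022}, also lets the parameters float. Each one is tied to a control knob by a spring of stiffness $1/\eps$. The operator first sets the knobs so that the parameters stay in place, then clamps the knobs and applies a nudge of strength $\beta$. Although the energy is unknown, this step never increases a surrogate loss $\lyap_\beta$, however large $\eps$ and $\beta$ are.

That theorem is about zero temperature. In a heat bath the floating parameters fluctuate, and \algoname becomes a Markov chain. At the same time, $e^{-\beta\lyap_\beta}$ becomes the likelihood of the data under the noisy device. This suggests a question: \emph{is there a homeostatic rule under which the chain samples the Bayesian posterior exactly, at finite $\eps$ and $\beta$?}

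The difficulty is that this likelihood is a ratio $Z_\beta(\theta)/Z_0(\theta)$ of two unknown partition functions. Thermal relaxation supplies the numerator. The knobs must supply the denominator. At zero temperature they only have to cancel the force at the current parameter. At positive temperature they have to compensate for the free energy at every value the parameters might visit, which no single setting of the springs can do.

We introduce \emph{Thermal \algoname}, which achieves this with a random setting. Its two phases are as follows.
\begin{enumerate}
\item Without nudging, the springs start rigid and are gradually loosened. The knobs move to oppose the measured force, and also diffuse. The loosening stops at a random moment, at a rate set by how much the parameters fluctuate in excess of equipartition.
\item The knobs and the stiffness are clamped, the nudge is applied, and the system thermalizes. A single snapshot of the parameters is the next iterate.
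\end{enumerate}

We prove that this chain is reversible with respect to the exact posterior (Theorem~\ref{thm:exact}). The variational free energy is a Lyapunov function for it, and we bound its rate of convergence (Theorem~\ref{thm:lyap}). The system may have any number of metastable states. For energies linear in the parameters, the operator needs no information about the system and tunes no step size.

We then ask what other controllers could do. The answers depend on the complex zeros of $Z_0$, which also govern phase transitions \citep{yang1952}. Each zero forces a bias on every controller of fixed stiffness, and we find the exact exponent of the optimal bias (Theorem~\ref{thm:leeyang}). When the zeros stay away from the real parameters, conical couplings allow exact steps of constant size in all coordinates at once (Theorem~\ref{thm:cone}).

\section{Thermal \algoname: an Agnostic Procedure for Posterior Sampling}
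\label{sec:procedure}

The system has parameters $\theta\in\R^d$, a state $s$ in a measure space $(\mathcal S,\nu)$, an energy $E(\theta,x,s)$, and a real-valued cost $C(s,y)$ that is bounded below. The pair $(x,y)$ is the training set, presented as one batch, and we drop it from the notation. Energies are measured in units of the temperature. Set
\begin{equation}
Z_\beta(\theta)=\int e^{-E(\theta,s)-\beta C(s)}\,\nu(\dd s),\qquad Z=Z_0,\qquad F=-\log Z .
\end{equation}
The thermal version of the Lyapunov function of \citet{scellier2022} is $\lyap_\beta=-\beta^{-1}\log(Z_\beta/Z)$. Given $\beta>0$ and a positive prior density $\pi_0$, we want to sample from
\begin{equation}
\label{eq:posterior}
\pi(\theta)\;\propto\;\pi_0(\theta)\,e^{-\beta\lyap_\beta(\theta)}\;=\;\pi_0(\theta)\,\frac{Z_\beta(\theta)}{Z(\theta)} .
\end{equation}
For example, if $C$ is half the squared error at the output, then $\pi$ is the Bayesian posterior for the model in which $y$ is the thermal output of the device plus Gaussian noise of variance $1/\beta$.

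Let $N_\eps$ be the centered Gaussian density with covariance $\eps\Id$. With knobs $u\in\R^d$ and coupling energy $\norm{u-\theta}^2/2\eps$, the \emph{free equilibrium} of the parameters is
\begin{equation}
\label{eq:free}
p(\theta\mid u,\eps)=\frac{N_\eps(\theta-u)\,Z(\theta)}{\hat Z(u,\eps)},\qquad \hat Z(\cdot,\eps)=N_\eps*Z .
\end{equation}
We write $\avg{\cdot}$ for averages under \eqref{eq:free}. The operator can do three things.
\begin{itemize}
\item Set the knobs $u$ and the compliance $\eps$.
\item Read the mean and the total variance of $\theta$ in the free equilibrium.
\item Add $\beta C(s)-\log\pi_0(\theta)$ to the energy, wait for equilibrium, and take a snapshot of $\theta$. This is a draw from the \emph{nudged equilibrium}, with density proportional to $N_\eps(\theta-u)\,\pi_0(\theta)Z_\beta(\theta)$. A Gaussian prior is just one more spring.
\end{itemize}

\begin{hyp}
\label{hyp:main}
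$F$ is $C^2$ with bounded Hessian, and $\norm{\nabla F}\le B$ for some $B$. The operator knows a number $K\ge0$ such that $\Delta F\le K$.
\end{hyp}

We call an energy \emph{linear} if $E(\theta,s)=E_0(s)-\theta\cdot\phi(s)$, with $\norm{\phi}\le B$ and $e^{-E_0}$ integrable. Boltzmann machines are linear, and so are the dense and convolutional Hopfield-like networks of \citet{scellier2022}. For a linear energy, $-\nabla F$ and $-\nabla^2F$ are the mean and covariance of $\phi$, so Assumption~\ref{hyp:main} holds with $K=0$. The operator never uses $B$.

From the readings, the operator forms the mean spring force and the excess variance,
\begin{equation}
\label{eq:readings}
a(u,\eps)=\frac{u-\avg\theta}{\eps},\qquad
\kappa(u,\eps)=K+\frac{\avg{\norm{\theta-\avg\theta}^2}-d\,\eps}{\eps^2}.
\end{equation}
The product $d\,\eps$ is the total variance that the springs alone would allow. We will see that $\kappa\ge0$.

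\paragraph{The Thermal \algoname procedure.} Fix any cap $\bar\eps\in(0,\infty)$, and repeat the following steps.
\begin{enumerate}
\item Start with rigid springs at the current parameter: $\eps=0$ and $u_0=\theta_{t-1}$.
\item Without nudging, increase $\eps$ quasi-statically, and move the knobs by
\begin{equation}
\label{eq:sde}
\dd u_\eps=a(u_\eps,\eps)\,\dd\eps+\dd W_\eps ,
\end{equation}
where $W$ is a standard Brownian motion indexed by $\eps$.
\item Stop at rate $\kappa(u_\eps,\eps)$ per unit of $\eps$, or on reaching $\bar\eps$. Call the final compliance $\tau$.
\item Clamp $(u,\eps)$ at $(u_\tau,\tau)$, and draw $\theta_t$ from the nudged equilibrium.
\end{enumerate}

\begin{thm}
\label{thm:exact}
Under Assumption~\ref{hyp:main}, the law of $(u_\tau,\tau)$ given $\theta_{t-1}=\theta$ is
\begin{equation}
\label{eq:stoplaw}
p(\theta\mid u,\eps)\;e^{-K\eps}\,\dd u\,\Bigl[\kappa(u,\eps)\,\mathbf 1_{0<\eps<\bar\eps}\,\dd\eps+\delta_{\bar\eps}(\dd\eps)\Bigr].
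\end{equation}
For every cost, prior, $\beta$ and $\bar\eps$, the chain $(\theta_t)$ is reversible with respect to the posterior $\pi$, and converges to $\pi$ in total variation from every starting point.
\end{thm}

Formula \eqref{eq:stoplaw} depends on $\theta$ only through $p(\theta\mid u,\eps)$. In this sense, steps 1--3 are the time reversal of a free relaxation: they choose a setting of which the current parameter could have been a thermal snapshot. The formula also shows that $1/Z$ is always a location-scale mixture of Gaussians, with an explicit mixing measure. All proofs are in the appendices.

\textbf{Remark.} At zero temperature, homeostasis means $u=\theta_{t-1}+\eps\nabla F(\theta_{t-1})$. This curve solves $\dd u/\dd\eps=(u-\theta_{t-1})/\eps$, which is \eqref{eq:sde} without its noise. The stopping rule is the ingredient that has no counterpart in \algoname. Section~\ref{sec:variants} shows that it cannot be dropped.

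\section{Monotone Improvement: A Lyapunov Function on Distributions}

At positive temperature, the quantity that improves at each step is the variational free energy of the law $\mu_t$ of $\theta_t$,
\begin{equation}
\mathcal J(\mu)=\beta\int\lyap_\beta\,\dd\mu+\KL(\mu\,\|\,\pi_0).
\end{equation}
In physical units the second term carries a factor of the temperature. So $\mathcal J$ formally reduces to $\beta\lyap_\beta$ at zero temperature.

For a rate, suppose that $\pi$ has Poincar\'e constant $c_P$, that is, $\Var_\pi\varphi\le c_P\int\norm{\nabla\varphi}^2\dd\pi$ for all bounded $C^1$ functions $\varphi$. We say that a chain \emph{has gap $\gamma$} if, for every initial law,
\begin{equation}
\chi^2(\mu_t\,\|\,\pi)\le(1-\gamma)^{2t}\,\chi^2(\mu_0\,\|\,\pi).
\end{equation}

\begin{thm}
\label{thm:lyap}
Under Assumption~\ref{hyp:main}, Thermal \algoname satisfies $\mathcal J(\mu_t)\le\mathcal J(\mu_{t-1})$ for all $\beta$ and $\bar\eps$. It has gap
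\begin{equation}
\gamma=\frac1{3+67\,c_P\Lambda},\qquad \Lambda=\max\{B^2,\ \sup\kappa,\ 1/\bar\eps\}<\infty .
\end{equation}
For a linear energy and $\bar\eps\ge1/B^2$, we have $\Lambda=B^2$.
\end{thm}

The cost, the prior and $\beta$ enter this bound only through $c_P$. No convexity or smoothness of the posterior is used.

\section{Fixed Springs, Random Springs, and Conical Couplings}
\label{sec:variants}

We now let the operator choose the controls by any rule. The two lower bounds below hold even if the operator knows the energy, the labels, and the whole past of the chain.

\paragraph{Fixed springs.} For a linear energy, $Z$ extends to an entire function on $\mathbb C^d$. Define its \emph{Lee--Yang radius}, and the relative error of a law $\mu$, by
\begin{equation}
R=\inf\{\norm{\im\zeta}:Z(\zeta)=0\},\qquad \err(\mu)=\norm{\frac{\dd\mu}{\dd\pi}-1}_{L^\infty}.
\end{equation}

\begin{thm}
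\label{thm:leeyang}
Let the energy be linear, with $\phi$ not almost everywhere constant. Then $\pi/(2B)\le R<\infty$, and the following hold.
\begin{enumerate}
\item[(i)] Let $\mu$ be the law of a draw from the nudged equilibrium, with arbitrary random knobs and an arbitrary random compliance that is at least $\eps$. Then, for every cost, prior and $\beta$,
\begin{equation}
\err(\mu)\ge\tfrac13\,e^{-2R^2/\eps}.
\end{equation}
\item[(ii)] Let $0<r<R$. For all small enough $\eps$ there is a rule for drawing $u$ given $\theta_{t-1}$, depending only on $Z$ and $\eps$, such that the chain with fixed compliance $\eps$ converges to a law $\mu$ with $\err(\mu)\le e^{-2r^2/\eps}$, for every cost, prior and $\beta$.
\end{enumerate}
\end{thm}

So \algoname with a fixed $\eps$ is never exact on these networks, however its homeostatic phase is implemented. Its optimal error is $\exp(-(2R^2+o(1))/\eps)$ as $\eps\to0$. An exact sampler has to use arbitrarily stiff springs with positive probability, as Thermal \algoname does.

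\paragraph{Random springs.} How loose can the springs of an exact sampler typically be? Suppose that
\begin{equation}
\label{eq:class}
\norm{\nabla^2F}_{\rm op}\le1,\qquad \norm{\nabla F}^2\le d .
\end{equation}
In this class, the stopping rule is optimal up to a logarithm.

\begin{prop}
\label{prop:step}
Under \eqref{eq:class}, Thermal \algoname with $K=d$ and $\bar\eps\ge1/(3d)$ satisfies $\Prob(\tau\ge1/(3d))\ge1/e$ from every parameter. Conversely, for every $\lambda\ge1$ and all large $d$, there is an energy satisfying \eqref{eq:class} with the following property. With $C=0$ and a standard Gaussian prior, every random setting $(u,\eps)$ whose nudged snapshot has law exactly $\pi$ satisfies
\begin{equation}
\Prob\Bigl(\eps\ge\frac{48\,\lambda\log d}{d}\Bigr)\le e^{-\lambda}.
\end{equation}
\end{prop}

\paragraph{Conical couplings.} Both lower bounds concern quadratic springs that share one stiffness. Consider instead the coupling $\norm{u-\theta}_1/\sigma$, which pulls each parameter towards its knob with a constant force. A batch of $n$ examples has free energy $F=\sum_{l=1}^nF_l$, and we allow one set of knobs per term:
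\begin{equation}
\label{eq:cone}
U=\frac1\sigma\sum_{l=1}^n\norm{u^{l}-\theta}_1 .
\end{equation}
The nudged equilibrium is now proportional to $e^{-U}\pi_0Z_\beta$. One may also treat the batch as a single term.

\begin{thm}
\label{thm:cone}
Suppose that each $F_l$ extends holomorphically to $\{\zeta\in\mathbb C^d:\max_j\abs{\im\zeta_j}<r\}$, with $\abs{\partial_iF_l}\le b$ there for all $i$, where $r,b>0$. Let $\sigma=1/(b+6/r)$. Then $g_l=\prod_{i=1}^d(1-\sigma^2\partial_i^2)\,e^{F_l}$ is positive on $\R^d$, and
\begin{equation}
\label{eq:conerule}
q_l(u\mid\theta)=(2\sigma)^{-d}\,e^{-\norm{u-\theta}_1/\sigma}\,e^{-F_l(\theta)}\,g_l(u)
\end{equation}
is a probability density in $u$. Draw the knobs $u^l\sim q_l(\cdot\mid\theta_{t-1})$ independently, then draw $\theta_t$ from the nudged equilibrium. For every cost, prior and $\beta$, this chain is reversible with respect to $\pi$, never increases $\mathcal J$, and has gap
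\begin{equation}
\gamma=\frac1{1+2n\,c_P/\sigma^2}.
\end{equation}
\end{thm}

The dimension $d$ appears neither in $\sigma$ nor in $\gamma$. When the posterior concentrates at the usual rate $c_P=O(1/n)$, the number of examples drops out as well.

Every linear energy satisfies the hypothesis for some $r$ and $b$ (Appendix~\ref{sec:proof-cor}). So a fixed conical coupling can be exact where a fixed spring cannot. For weakly coupled networks, the constants are absolute.

\begin{cor}
\label{cor:ising}
Consider spins $s_j=\pm1$ on any graph of maximum degree $D\ge1$, with trainable biases and saturating trainable weights:
\begin{equation}
E(\theta,x,s)=-\sum_{\{j,k\}\ \mathrm{edge}}\frac{\tanh\theta_{jk}}{4D}\,s_js_k-\sum_j(\theta_j+x_j)\,s_j .
\end{equation}
For any $n$ real input vectors $x$, with one term $F_l$ for each, Theorem~\ref{thm:cone} applies with $\sigma=1/580$.
\end{cor}

\section{An Illustration in Closed Form}

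\paragraph{One spin.} Let $s=\pm1$ and $E=-\theta s$. Then $Z=2\cosh\theta$ and $\hat Z=2e^{\eps/2}\cosh u$. The operator reads $a=-\tanh u$ and $\kappa=\sech^2u$. So the loosening tends to stop when the spin is undecided, and to continue when it is saturated. As $\bar\eps\to\infty$, the fact that \eqref{eq:stoplaw} has mass one becomes
\begin{equation}
\sech\theta=\int_0^\infty\!\!\int_\R N_\eps(\theta-u)\,e^{-\eps/2}\sech^3u\;\dd u\,\dd\eps .
\end{equation}
This can be checked directly from $\int_0^\infty N_\eps(w)e^{-\eps/2}\dd\eps=e^{-\abs w}$ and $(1-\partial^2)\sech=2\sech^3$. The zeros of $\cosh$ give $R=\pi/2$, so every controller with fixed $\eps$ has error at least $\frac13e^{-\pi^2/2\eps}$.

\paragraph{A quadratic free energy.} Let $F=\frac12\theta^\top H\theta$ with $H\preceq0$. The gradient is unbounded, but the readings can be computed as long as $M=\Id+\eps H$ is positive definite. With $K=0$ they give $\kappa=-\tr(HM^{-1})$, and hence, below the cap,
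\begin{equation}
\Prob(\tau>\eps)=\det M .
\end{equation}
This $M$ is the Riemannian metric that \citet{scellier2022} obtain at finite $\eps$. Their analysis has to assume that $M$ stays positive definite. Here the controller stops by itself before $M$ degenerates.

\section{Related Work}

Earlier work falls into two groups, according to whether the sampling is done by a device or by an algorithm.

\paragraph{Physical approaches.} Equilibrium propagation at positive temperature appears in \citet{scellier2017}, \citet{massar2024} and \citet{litman2025}. The last of these studies the free energy difference $\beta\lyap_\beta$ at finite nudging. In those works the state is thermal, while the parameters follow computed gradient steps. \citet{aifer2024} design circuits whose equilibrium is the posterior of a Gaussian or logistic model. The log-posterior is known there and is built into the circuit. In our setting it is unknown, and its term $\log Z$ has the opposite sign to the free energy of the device.

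\paragraph{Algorithmic approaches.} The closest algorithm is the proximal sampler \citep{titsias2018,lee2021}, a case of data augmentation \citep{tanner1987}. When $Z$ is constant and $K=0$, our readings vanish and Thermal \algoname is exactly that sampler. Theorem~\ref{thm:lyap} then recovers the Poincar\'e bound of \citet{chen2022} up to constants. The proximal sampler needs draws from Gaussian tilts of the whole target. We only have tilts of its numerator.

Other methods handle the remaining factor in one of three ways. Langevin splittings for differences of convex functions \citep{luu2026} accept a discretization bias. Samplers for doubly intractable posteriors \citep{moller2006,murray2006} evaluate the energy and reject some moves. Gaussian mixture identities give exact Gibbs samplers for particular likelihoods, such as the logistic one \citep{polson2013a,polson2013b}. Theorem~\ref{thm:exact} gives such an identity for every energy satisfying Assumption~\ref{hyp:main}, with a mixing law that can be sampled without knowing the energy. We are not aware of earlier versions of this identity, of the exponent in Theorem~\ref{thm:leeyang}, or of the dimension-free step in Theorem~\ref{thm:cone}.

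Recent high-accuracy samplers \citep{chen2026,liu2026,guo2026} minimize the number of oracle queries to a potential. That is a different cost from ours, and we claim no improvement on it.

\paragraph{Techniques.} The process \eqref{eq:sde} with its stopping rule is a transform of Brownian motion in the sense of \citet{doob1957}, by the function $e^{-K\eps}/\hat Z$. Its drift is opposite in sign to that of \citet{follmer1985}, and it weakens a Gaussian tilt where stochastic localization \citep{eldan2013} strengthens one. The proof of Theorem~\ref{thm:cone} adapts the barrier argument of \citet{marcus2015}, which \citet{anari2014} applied to the operators $1-\partial_i^2$. They work with real stable polynomials. We use the Schwarz--Pick lemma in place of real stability.

\section{Discussion, Limitations, and Conclusion}

We have shown that homeostasis and nudging suffice for exact Bayesian learning in a system of unknown energy. The one new ingredient is a stopping rule driven by the system's own fluctuations. We have also shown that the complex zeros of the partition function set the price of a fixed spring, and that their absence permits dimension-free steps.

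The model is idealized in the same way as \algoname: the system reaches equilibrium, and the homeostatic readings are exact. Our rates count nudged phases. They do not count relaxation times, or the averaging needed to read $a$ and $\kappa$, which grows as the springs stiffen. Small reading errors do have small effects. Suppose that $a$ and $\kappa$ are replaced by functions within $\eta_a$ and $\eta_\kappa$ of them, the second one nonnegative. Then one step changes by at most $\eta_a\sqrt{\bar\eps}/2+\eta_\kappa\bar\eps$ in total variation. The first term comes from Girsanov's theorem and Pinsker's inequality, and the second from coupling the two stopping clocks.

Three further limitations should be kept in mind. The nudged phase uses the whole training set, and we do not treat minibatches. Proposition~\ref{prop:step} is a worst case over the class \eqref{eq:class}, and does not settle the best step for linear energies. Finally, only the controller of Section~\ref{sec:procedure} is a simple feedback law. The rules in Theorems~\ref{thm:leeyang}(ii) and~\ref{thm:cone} do not use the labels, but they are defined from $Z$, and we give no efficient implementation of them. Whether simple feedback can achieve the dimension-free step remains open.

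\appendix

\section{A Generalization: Arbitrary Couplings and Controllers}
\label{sec:general}

Let $z$ be a setting of all the controls, and let $U(z,\theta)$ be a finite coupling energy. For springs, $z=(u,\eps)$ and $e^{-U(z,\theta)}=N_\eps(\theta-u)$. Since $\pi_0Z_\beta\propto\pi Z$, the nudged equilibrium is
\begin{equation}
\label{eq:nudged}
\frac{e^{-U(z,\theta)}\,\pi(\theta)Z(\theta)}{c(z)},\qquad c(z)=\int e^{-U(z,\theta)}\,\pi(\theta)Z(\theta)\,\dd\theta .
\end{equation}
In all our applications $e^{-U(z,\cdot)}Z$ is bounded, so $c(z)<\infty$. If $z$ is random, the snapshot therefore has density
\begin{equation}
\label{eq:output}
\mu=\pi\,Z\,G,\qquad G(\theta)=\int e^{-U(z,\theta)}\,m(\dd z),
\end{equation}
where $m(\dd z)=\Prob(\dd z)/c(z)$. Thus exactness forces $1/Z$ to be a mixture of the kernels $e^{-U(z,\cdot)}$. The following form of data augmentation gives the converse.

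\begin{lma}
\label{lma:gibbs}
Let $m$ be any $\sigma$-finite measure on settings, and define $G$ as in \eqref{eq:output}. Suppose that $ZG$ is positive and bounded. Consider the chain that draws $z$ from
\begin{equation}
\label{eq:controller}
q(\dd z\mid\theta)=e^{-U(z,\theta)}\,m(\dd z)/G(\theta)
\end{equation}
and then draws the next parameter from \eqref{eq:nudged}. It is reversible with respect to $\tilde\pi\propto\pi ZG$, and converges to $\tilde\pi$ in total variation from every point. If $ZG=1$, then $\tilde\pi=\pi$ and $\mathcal J(\mu_t)\le\mathcal J(\mu_{t-1})$.
\end{lma}

\begin{proof}
The joint law $\tilde\pi(\dd\theta)q(\dd z\mid\theta)$ is proportional to $e^{-U(z,\theta)}\pi(\theta)Z(\theta)\,\dd\theta\,m(\dd z)$. Its two conditionals are \eqref{eq:controller} and \eqref{eq:nudged}. So if $\theta_{t-1}\sim\tilde\pi$, then $\theta_{t-1}$ and $\theta_t$ are independent and identically distributed given $z$. This proves reversibility.

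From every point, the transition law has a strictly positive density with respect to the invariant law $\tilde\pi$. Such a chain converges in total variation from every point \citep[Theorem~1 and Corollary~1]{tierney1994}. Finally, $\mathcal J(\mu)$ equals $\KL(\mu\,\|\,\pi)$ plus a constant, so the last claim is the data processing inequality.
\end{proof}

The gap is controlled by the fluctuations of the coupling force.

\begin{lma}
\label{lma:gap}
Suppose that $ZG=1$. Let $\mathcal A$ be a set of settings, and let $q_{\mathcal A}(\cdot\mid\theta)$ be $q(\cdot\mid\theta)$ conditioned on $\mathcal A$. Suppose that, for all $\theta$,
\begin{equation}
q(\mathcal A\mid\theta)\ge\alpha>0,\qquad \Cov_{q_{\mathcal A}(\cdot\mid\theta)}\bigl(\nabla_\theta U(z,\theta)\bigr)\preceq I\cdot\Id ,
\end{equation}
for numbers $\alpha$ and $I$. Suppose also that, for bounded $\psi$, the function $\theta\mapsto\int_{\mathcal A}\psi\,e^{-U}\dd m$ is $C^1$ and can be differentiated under the integral. Then the chain has gap $\alpha/(1+c_PI)$.
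\end{lma}

\begin{proof}
Let $P$ be the transition operator, and let $(\theta,z)$ have the joint law above. Take $\varphi$ bounded, and set
\[
\psi(z)=\E[\varphi(\theta)\mid z],\qquad \bar\psi(\theta)=\int\psi(z)\,q_{\mathcal A}(\dd z\mid\theta).
\]
Then $\avg{\varphi,P\varphi}_\pi=\E\psi^2\ge0$. Restricting to $z\in\mathcal A$ gives
\begin{equation}
\label{eq:dirichlet}
\avg{\varphi,\varphi-P\varphi}_\pi=\E\bigl(\varphi(\theta)-\psi(z)\bigr)^2\ge\alpha\,(X^2+Y^2),
\end{equation}
where $X=\norm{\varphi-\bar\psi}_{L^2(\pi)}$ and $Y^2=\int\Var_{q_{\mathcal A}(\cdot\mid\theta)}(\psi)\,\pi(\dd\theta)$.

Differentiation gives $\nabla\bar\psi=-\Cov_{q_{\mathcal A}}(\psi,\nabla_\theta U)$. Hence $\norm{\nabla\bar\psi}^2\le I\Var_{q_{\mathcal A}}(\psi)$, and the Poincar\'e inequality yields $\Var_\pi\bar\psi\le c_PI\,Y^2$. By the triangle and Cauchy--Schwarz inequalities,
\[
\Var_\pi\varphi\le\bigl(X+\sqrt{c_PI}\,Y\bigr)^2\le(1+c_PI)(X^2+Y^2).
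\]
Combine this with \eqref{eq:dirichlet}, and recall that bounded functions are dense in $L^2(\pi)$. The self-adjoint operator $P$ then has spectrum in $[0,1-\alpha/(1+c_PI)]$ on centered functions. Apply it to $\dd\mu_0/\dd\pi-1$.
\end{proof}

The centered and pessimistic variants of \algoname use nudges $\beta_1<\beta_2$ in the two phases. They are covered by applying our results to the energy $E+\beta_1C$, whenever it satisfies the hypotheses. The target is then proportional to $\pi_0Z_{\beta_2}/Z_{\beta_1}$.

\section{Proofs}

The proofs are arranged as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} collects two facts about Gaussian smoothing.
\item Sections~\ref{sec:proof-exact} and~\ref{sec:proof-lyap} analyze Thermal \algoname (Theorems~\ref{thm:exact} and~\ref{thm:lyap}).
\item Sections~\ref{sec:proof-ly} and~\ref{sec:proof-step} prove the results on arbitrary controllers with springs (Theorem~\ref{thm:leeyang} and Proposition~\ref{prop:step}).
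\item Sections~\ref{sec:proof-cone} and~\ref{sec:proof-cor} treat conical couplings (Theorem~\ref{thm:cone} and Corollary~\ref{cor:ising}).
\end{itemize}

\subsection{Two Technical Lemmas}
\label{sec:prelim}

\begin{lma}
\label{lma:readings}
Under Assumption~\ref{hyp:main}, let $L=\log\hat Z$. Then, for $\eps>0$,
\begin{equation}
\label{eq:L}
\nabla L=-a,\qquad \Delta L=\kappa-K,\qquad \partial_\eps L=\tfrac12\Delta L+\tfrac12\norm a^2,
\end{equation}
where $\nabla$ and $\Delta$ act on $u$. Moreover $\norm a\le B$, $a$ is Lipschitz in $u$ uniformly in $\eps$, and
\begin{equation}
\label{eq:kappabound}
0\le\kappa\le K+\sup\abs{\Delta F}+B^2 .
\end{equation}
For a linear energy with $K=0$, we have $\kappa\le B^2$.
\end{lma}

\begin{proof}
The function $Z$ and its first two derivatives grow at most exponentially. We may therefore differentiate either factor of $N_\eps*Z$. Differentiating $N_\eps$ gives
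\[
\nabla L=(\avg\theta-u)/\eps,\qquad \nabla^2L=\Cov(\theta)/\eps^2-\Id/\eps .
\]
Together with the heat equation $\partial_\eps\hat Z=\frac12\Delta\hat Z$, this proves \eqref{eq:L}. Differentiating $Z=e^{-F}$ instead gives
\[
\nabla L=-\avg{\nabla F},\qquad \nabla^2L=-\avg{\nabla^2F}+\Cov(\nabla F).
\]
So $\norm a\le B$ and $\nabla^2L$ is uniformly bounded. Also $\kappa=\avg{K-\Delta F}+\tr\Cov(\nabla F)$, which proves \eqref{eq:kappabound}.

For a linear energy, $\hat Z=\int e^{-E_0+u\cdot\phi+\eps\norm\phi^2/2}\,\dd\nu$. Then $\nabla^2L$ is the covariance of $\phi$ under a probability measure, and its trace is at most $B^2$.
\end{proof}

We extend $N_\eps$ holomorphically to $\mathbb C^d$. For real $w$ and $\eta$,
\begin{equation}
\label{eq:modulus}
\abs{N_\eps(w+i\eta)}=e^{\norm\eta^2/2\eps}N_\eps(w).
\end{equation}

\begin{lma}
\label{lma:entire}
Let $m$ be a $\sigma$-finite measure on $\R^d\times[\eps_0,\infty)$, with $\eps_0>0$. Suppose that $G(\theta)=\int N_\eps(\theta-u)\,\dd m$ is locally bounded on $\R^d$. Then, for bounded $\psi$, the function $\zeta\mapsto\int\psi\,N_\eps(\zeta-u)\,\dd m$ is entire and can be differentiated under the integral. Moreover $\abs{G(\theta+i\eta)}\le e^{\norm\eta^2/2\eps_0}G(\theta)$.
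\end{lma}

\begin{proof}
By \eqref{eq:modulus}, $\int\abs{N_\eps(\theta+i\eta-u)}\,\dd m\le e^{\norm\eta^2/2\eps_0}G(\theta)$, which is locally bounded on $\mathbb C^d$. The supremum of the modulus of a holomorphic function on a ball is at most a constant times its $L^1$ norm on a larger ball. By Tonelli's theorem, $\sup_\zeta\abs{N_\eps(\zeta-u)}$ over any ball is therefore $m$-integrable. This domination proves the claims.
\end{proof}

\subsection{Proof of Exactness (Theorem~\ref{thm:exact})}
\label{sec:proof-exact}

By Lemma~\ref{lma:readings}, equation \eqref{eq:sde} has a unique solution on $[0,\bar\eps]$ with $u_0=\theta$. Let $X$ be a standard Brownian motion started at $\theta$. Since $a$ is bounded, Girsanov's theorem shows that the law of $u$ on $[0,\eps]$ has density
\[
\mathcal D_\eps=\exp\Bigl(\int_0^\eps a\cdot\dd X-\frac12\int_0^\eps\norm a^2\,\dd\eps'\Bigr)
\]
with respect to the law of $X$. Here and below, integrands are evaluated along the path. It\^o's formula and \eqref{eq:L} give
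\[
\dd L(X_\eps,\eps)=-a\cdot\dd X+\bigl(\kappa-K+\tfrac12\norm a^2\bigr)\,\dd\eps .
\]
We may integrate this from $\eps=0$, because the integrands are bounded and $\hat Z(X_\eps,\eps)\to Z(\theta)$ as $\eps\to0$. We obtain
\begin{equation}
\mathcal D_\eps\,\exp\Bigl(-\int_0^\eps\kappa\,\dd\eps'\Bigr)=e^{-K\eps}\,\frac{Z(\theta)}{\hat Z(X_\eps,\eps)} .
\end{equation}
The right side depends only on the endpoint of the path. So for bounded $\varphi$,
\begin{equation}
\label{eq:survival}
\E\Bigl[\varphi(u_\eps)\,e^{-\int_0^\eps\kappa}\Bigr]
=e^{-K\eps}\int\varphi(u)\,\frac{N_\eps(u-\theta)Z(\theta)}{\hat Z(u,\eps)}\,\dd u
=e^{-K\eps}\int\varphi(u)\,p(\theta\mid u,\eps)\,\dd u .
\end{equation}
Given the path, $\tau$ has density $\kappa(u_\eps,\eps)\,e^{-\int_0^\eps\kappa}$ on $(0,\bar\eps)$, and an atom of mass $e^{-\int_0^{\bar\eps}\kappa}$ at $\bar\eps$. With \eqref{eq:survival}, this proves \eqref{eq:stoplaw}.

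Now set
\[
m(\dd u,\dd\eps)=\frac{e^{-K\eps}}{\hat Z(u,\eps)}\,\dd u\,\bigl[\kappa(u,\eps)\mathbf 1_{0<\eps<\bar\eps}\,\dd\eps+\delta_{\bar\eps}(\dd\eps)\bigr].
\]
Then \eqref{eq:stoplaw} equals $Z(\theta)N_\eps(\theta-u)\,m(\dd u,\dd\eps)$. It has mass one for every $\theta$, so $ZG=1$ and the controller has the form \eqref{eq:controller}. Lemma~\ref{lma:gibbs} concludes the proof. \qed

\subsection{Proof of the Lyapunov Property and the Rate (Theorem~\ref{thm:lyap})}
\label{sec:proof-lyap}

The monotonicity of $\mathcal J$ follows from Lemma~\ref{lma:gibbs}. For the rate, apply Lemma~\ref{lma:gap} with $\mathcal A=\{\eps\ge1/\Lambda\}$. Its differentiability hypothesis holds by Lemma~\ref{lma:entire}. Since $\kappa\le\Lambda$ and $\bar\eps\ge1/\Lambda$, we can take $\alpha=1/e$.

The coupling force is $-\nabla_\theta U=(u_\tau-\theta)/\tau$. Let $v$ be a unit vector. On $\mathcal A$, equation \eqref{eq:sde} gives
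\[
\frac{\abs{v\cdot(u_\tau-\theta)}}{\tau}\le B+\sup_{\eps\ge1/\Lambda}\frac{\abs{v\cdot W_\eps}}{\eps}.
\]
By time inversion, the supremum has the law of the largest modulus of a Brownian motion on $[0,\Lambda]$. Doob's inequality bounds its $L^2$ norm by $2\sqrt\Lambda$. So the right side has second moment at most $9\Lambda$. Conditioning on $\mathcal A$ costs a factor at most $e$, and we can take $I=9e\Lambda$. The gap is at least
\[
\frac1{e+9e^2c_P\Lambda}\ge\frac1{3+67\,c_P\Lambda}.
\]
The statements about $\Lambda$ follow from Lemma~\ref{lma:readings}. \qed

\subsection{Proof of the Lee--Yang Law (Theorem~\ref{thm:leeyang})}
\label{sec:proof-ly}

For real $\theta$ and complex $\zeta$, the ratio $Z(\theta+\zeta)/Z(\theta)$ is an average of $e^{\zeta\cdot\phi}$. Hence
\begin{equation}
\label{eq:growth}
\abs{Z(\theta+\zeta)}\le e^{B\norm{\re\zeta}}Z(\theta).
\end{equation}
Also $\re Z(\theta+i\eta)>0$ when $B\norm\eta<\pi/2$, so $R\ge\pi/(2B)$.

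Choose $v$ such that $v\cdot\phi$ is not almost everywhere constant. The function $w\mapsto Z(wv)$ is entire of exponential type. If it had no zero, its logarithm would be affine by Hadamard's factorization theorem, and $v\cdot\phi$ would have variance zero. So $R<\infty$.

\paragraph{Lower bound.} Let $\delta=\err(\mu)$. We may assume that $\delta<1$. By \eqref{eq:output}, $\abs{ZG-1}\le\delta$ almost everywhere, where $G$ is a mixture of Gaussians of variances at least $\eps$. By Fatou's lemma $G$ is lower semicontinuous, so $ZG\le2$ everywhere. Lemma~\ref{lma:entire} then shows that $G$ is entire. In particular $\abs{ZG-1}\le\delta$ on all of $\R^d$.

Let $\theta_*+i\varrho v$ be a zero of $Z$, with $\theta_*$ real, $v$ a real unit vector and $\varrho>0$. Consider the entire function
\[
h(w)=(ZG)(\theta_*+wv)-1 .
\]
It satisfies $\abs h\le\delta$ on the real line, and $h(i\varrho)=-1$. By \eqref{eq:growth} and Lemma~\ref{lma:entire}, on the strip $0\le\im w\le2\varrho$,
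\[
\abs{h(w)}\le1+2e^{(\im w)^2/2\eps}\le3e^{2\varrho^2/\eps}.
\]
The point $i\varrho$ lies on the middle line of this strip. The three lines theorem gives $1\le\delta^{1/2}\bigl(3e^{2\varrho^2/\eps}\bigr)^{1/2}$. Taking zeros with $\varrho\to R$ proves (i).

\paragraph{Upper bound.} Let $f=1/Z$, and fix $r<r_1<r_2<R$. The constants $c_1,c_2,c_3$ below depend only on $Z$, $r_1$ and $r_2$. We first show that
\begin{equation}
\label{eq:tube}
\abs{f(\theta+\zeta)}\le c_1\,e^{B\norm{\re\zeta}}f(\theta)\qquad\text{for }\theta\in\R^d,\ \norm{\im\zeta}\le r_2 .
\end{equation}
By \eqref{eq:growth}, it suffices to treat purely imaginary $\zeta$. If the bound failed, there would be real $\theta_n$ and $\eta_n\to\eta$, with $\norm{\eta}\le r_2$, such that $Z(\theta_n+i\eta_n)/Z(\theta_n)\to0$. The functions $Z(\theta_n+\cdot)/Z(\theta_n)$ are locally uniformly bounded by \eqref{eq:growth}, and have no zero in $\{\norm{\im\zeta}<R\}$. By Montel's theorem, a subsequence converges locally uniformly. Its limit equals $1$ at $0$ and vanishes at $i\eta$, which contradicts Hurwitz's theorem.

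Next we split $f$ into Gaussian wave packets, on which the heat flow can be inverted. For $\xi\in\R^d$ and $\frac12\le t\le1$, set
\[
\Gamma_{t,\xi}(w)=N_1(\xi)\,N_t(w-i\xi),\qquad f_{t,\xi}=\Gamma_{t,\xi}*f .
\]
Then $N_\eps*f_{1-\eps,\xi}=f_{1,\xi}$ for $\eps\le\frac12$. Shift the contour of the convolution by $w\mapsto w+ir_2\xi/\norm\xi$. By \eqref{eq:modulus} and \eqref{eq:tube},
\begin{equation}
\label{eq:packet}
\frac{\abs{f_{t,\xi}(\theta)}}{f(\theta)}
\le c_1N_1(\xi)\,e^{(\norm\xi-r_2)^2/2t}\int N_t(w)e^{B\norm w}\dd w
\le c_2\exp\Bigl(\frac{(1-t)\norm\xi^2-2r_2\norm\xi}{2t}\Bigr).
\end{equation}
Since $\Gamma_{1,\xi}(w)=(2\pi)^{-d}e^{i\xi\cdot w-\norm w^2/2}$, Fourier inversion gives $\int f_{1,\xi}\,\dd\xi=f$. Define
\[
g=\int_{\norm\xi\le2r_1/\eps}f_{1-\eps,\xi}\,\dd\xi .
\]
This function is real, since $\xi\mapsto-\xi$ conjugates the integrand.

We claim that $g>0$ for small $\eps$. On the domain of integration, \eqref{eq:packet} gives $\abs{f_{1-\eps,\xi}}/f\le c_2e^{-(r_2-r_1)\norm\xi}$. For each fixed $\xi$,
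\[
\sup_\theta\frac{\abs{f_{1-\eps,\xi}-f_{1,\xi}}}{f}\le\int\abs{\Gamma_{1-\eps,\xi}-\Gamma_{1,\xi}}(w)\,e^{B\norm w}\,\dd w\longrightarrow0\qquad(\eps\to0).
\]
By dominated convergence in $\xi$, $g/f\to1$ uniformly on $\R^d$. This proves the claim.

Apply Lemma~\ref{lma:gibbs} with $m=g(u)\,\dd u$ at the fixed compliance $\eps$, so that $G=N_\eps*g$. By \eqref{eq:packet} with $t=1$,
\[
\abs{ZG-1}\le c_2\int_{\norm\xi>2r_1/\eps}e^{-r_2\norm\xi}\,\dd\xi\le c_3\,e^{-2r_1^2/\eps}=:\delta .
\]
The chain converges to $\tilde\pi\propto\pi ZG$, and $\err(\tilde\pi)\le2\delta/(1-\delta)\le e^{-2r^2/\eps}$ for small $\eps$. This proves (ii). \qed

\subsection{Proof of the Step Size Bounds (Proposition~\ref{prop:step})}
\label{sec:proof-step}

Under \eqref{eq:class} with $K=d$, inequality \eqref{eq:kappabound} gives $\kappa\le3d$. This proves the first claim.

For the second, let $\alpha=3\lambda/d$, $\omega^2=1/(2\alpha)$ and $\eps_1=16\,\alpha\log(1/\alpha)$. For large $d$, $\alpha$ is small and $\eps_1\le\min\{1,\,48\lambda\log d/d\}$. Take a system with a single state, whose energy is $F=-\log Z$, where
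\[
Z(\theta)=\prod_{i=1}^d(1+\alpha\cos\omega\theta_i).
\]
The Hessian of $F$ is diagonal, with entries bounded by $\alpha\omega^2(1+\alpha)/(1-\alpha)^2\le1$. Also $\abs{\partial_iF}\le\alpha\omega/(1-\alpha)\le1$. So \eqref{eq:class} holds. Since $C=0$, the target is $\pi=N_1$. By \eqref{eq:output}, exactness means that $ZG=1$ almost everywhere.

We compare $Z$ with the nonnegative function $Y(\theta)=\prod_i(1+\cos\omega\theta_i)$. Fix a setting $z=(u,\eps)$ with $\eps\ge\eps_1$. Under the law proportional to $N_\eps(\theta-u)\pi(\theta)$, the coordinates are independent Gaussians of variance $\eps/(1+\eps)\ge\eps_1/2$. So the mean of each $\cos\omega\theta_i$ has modulus at most $e^{-\omega^2\eps_1/4}=\alpha^2$. Therefore
\[
c(z)=\int N_\eps(\theta-u)\,\pi Z\,\dd\theta\le\Bigl(\frac{1+\alpha^3}{1-\alpha^2}\Bigr)^d\int N_\eps(\theta-u)\,\pi Y\,\dd\theta .
\]
Integrate this against $m$ over $\{\eps\ge\eps_1\}$. Using $\Prob(\dd z)=c(z)m(\dd z)$, $Y\ge0$ and $G=1/Z$, we get
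\[
\Prob(\eps\ge\eps_1)\le\Bigl(\frac{1+\alpha^3}{1-\alpha^2}\Bigr)^d\int\frac YZ\,\dd\pi
=\Bigl(\frac{1+\alpha^3}{1-\alpha^2}\;\E\,\frac{1+V}{1+\alpha V}\Bigr)^d ,
\]
where $V=\cos\omega\theta_1$ with $\theta_1$ standard Gaussian. We have $\E V=e^{-1/4\alpha}$ and $\E V^2\ge\frac12$. Hence
\[
\E\,\frac{1+V}{1+\alpha V}=1+(1-\alpha)\E V-\alpha\,\E V^2+O(\alpha^2)\le1-\frac\alpha2+O(\alpha^2).
\]
For small $\alpha$, this gives $\Prob(\eps\ge\eps_1)\le e^{-\alpha d/3}=e^{-\lambda}$. \qed

\subsection{Proof of the Dimension-Free Bound (Theorem~\ref{thm:cone})}
\label{sec:proof-cone}

The main task is to show that $2d$ successive differential operators preserve positivity, for a $\sigma$ that does not depend on $d$. The next lemma shows that each operator keeps the bound $b$ with no loss at all. It only narrows the strip of the variable on which it acts.

\begin{lma}
\label{lma:barrier}
Let $f$ be holomorphic and zero-free on $\Omega=\prod_j\{\abs{\im\zeta_j}<r_j\}$ and positive on $\R^d$, with $\abs{\partial_if/f}\le b$ on $\Omega$ for all $i$. Fix an index $k$, a number $0<\rho<r_k$, and a real $c$ with $\abs c\le1/(b+2/\rho)$. Then $\tilde f=(1-c\,\partial_k)f$ has the same properties, with the same $b$, on the domain where $r_k$ is replaced by $r_k-\rho$.
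\end{lma}

\begin{proof}
Let $\Phi_i=\partial_if/f$. Then $\tilde f=f\,(1-c\,\Phi_k)$ and $\abs{c\,\Phi_k}\le\abs cb<1$. So $\tilde f$ is zero-free, and positive on $\R^d$. Since $\partial_i\Phi_k=\partial_k\Phi_i$,
\[
\frac{\partial_i\tilde f}{\tilde f}=\Phi_i-\frac{c\,\partial_k\Phi_i}{1-c\,\Phi_k}.
\]
Around any point of the smaller domain, $\Omega$ contains the disc of radius $\rho$ in the variable $\zeta_k$. The Schwarz--Pick lemma on this disc gives
\[
\abs{\partial_k\Phi_i}\le\frac{b^2-\abs{\Phi_i}^2}{b\rho}\le\frac2\rho\bigl(b-\abs{\Phi_i}\bigr).
\]
The condition on $c$ says that $\abs c/(1-\abs cb)\le\rho/2$. Hence $\lvert\partial_i\tilde f/\tilde f\rvert\le\abs{\Phi_i}+(b-\abs{\Phi_i})=b$.
\end{proof}

\paragraph{Exactness.} Fix $l$ and let $f=e^{F_l}$. Apply Lemma~\ref{lma:barrier} twice in each variable, with $\rho=r/3$, first with $c=\sigma$ and then with $c=-\sigma$. Each strip is narrowed only twice, so it keeps a half-width of at least $r/3$. We conclude that $g_l>0$ on $\R^d$.

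By Cauchy's estimates, every derivative of $f$ is $O(e^{b\norm\theta_1})$ on $\R^d$, and $b<1/\sigma$. The function $(2\sigma)^{-1}e^{-\abs w/\sigma}$ is the Green function of $1-\sigma^2\partial^2$. Integrating by parts twice in each variable therefore gives
\begin{equation}
\label{eq:green}
\int(2\sigma)^{-d}e^{-\norm{u-\theta}_1/\sigma}\,g_l(u)\,\dd u=f(\theta).
\end{equation}
So \eqref{eq:conerule} is a probability density. Multiplying \eqref{eq:green} over $l$ expresses $1/Z$ as a mixture of the kernels $e^{-U}$ for the coupling \eqref{eq:cone}. The controller is \eqref{eq:controller} for this mixture, so Lemma~\ref{lma:gibbs} applies with $ZG=1$.

\paragraph{Rate.} We use Lemma~\ref{lma:gap}, with $\mathcal A$ the set of all settings. Its differentiability hypothesis holds by dominated convergence. Indeed, $U$ is uniformly Lipschitz in $\theta$, and at each $\theta$ it is $C^1$ nearby for almost every setting.

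The force exerted by the $l$th set of knobs has coordinates $S_i=\sgn(u^l_i-\theta_i)/\sigma$. Differentiating \eqref{eq:green} in $\theta_i$, and then in $\theta_j$ with $j\ne i$, gives $\E S_i=\partial_if/f$ and $\E S_iS_j=\partial_i\partial_jf/f$. Thus
\begin{equation}
\Cov(S_i,S_j)=\partial_i\partial_jF_l(\theta)\quad(i\ne j),\qquad \Var S_i\le\sigma^{-2}.
\end{equation}
For any $v\in\{\pm1\}^d$, the function $w\mapsto\partial_iF_l(\theta+wv)$ is bounded by $b$ on the disc $\abs w<r$. Cauchy's estimate, with the best choice of signs, gives $\sum_j\abs{\partial_i\partial_jF_l(\theta)}\le b/r\le\sigma^{-2}$. So each row of $\Cov(S)$ has absolute sum at most $2/\sigma^2$, and $\Cov(S)\preceq(2/\sigma^2)\Id$.

The $n$ sets of knobs are independent given $\theta$, so their covariances add. Lemma~\ref{lma:gap} applies with $\alpha=1$ and $I=2n/\sigma^2$. \qed

\subsection{Checking the Hypothesis: Linear Energies and Corollary~\ref{cor:ising}}
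\label{sec:proof-cor}

For a linear energy with $\phi\not\equiv0$, let $r=1/\sup\norm\phi_1$. If $\max_j\abs{\eta_j}<r$, then $\re Z(\theta+i\eta)\ge\cos(1)Z(\theta)\ge Z(\theta)/2$. Also $\abs{\partial_iZ(\theta+i\eta)}\le\sup\norm\phi_\infty Z(\theta)$. So the hypothesis of Theorem~\ref{thm:cone} holds with $n=1$ and $b=2\sup\norm\phi_\infty$.

For Corollary~\ref{cor:ising} we use Theorem~1.1 of \citet{barvinok2021}, with their parameter $\delta=\frac12$. It states that
\[
\sum_{s}\exp\Bigl(\sum_{j<k}w_{jk}s_js_k+\sum_jh_js_j\Bigr)\ne0
\]
whenever the complex weights and fields satisfy, for every $j$,
\begin{equation}
\label{eq:bb}
\sum_{k\ne j}\abs{\re w_{jk}}\le\tfrac12,\qquad\sum_{k\ne j}\abs{\im w_{jk}}\le\tfrac1{40},\qquad\abs{\im h_j}\le\tfrac1{40}.
\end{equation}

Take $r=1/80$. On the strip $\abs{\im\zeta}<r$ we have $\abs{\tanh\zeta}\le1$ and $\abs{\tanh'\zeta}\le2$, hence $\abs{\im\tanh\zeta}\le2r$. When all parameters lie in this strip, the three quantities in \eqref{eq:bb} are at most $\frac14$, $\frac1{160}$ and $\frac1{80}$. So the partition function of each example has no zero on this convex domain, and $F_l$ extends holomorphically to it.

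Moreover, \eqref{eq:bb} still holds if we add a complex number $t$ with $\abs t\le1/80$ to a single weight or field. Doing so multiplies the partition function by $\cosh t+\chi\sinh t$, where $\chi$ is the corresponding logarithmic derivative. If $\abs\chi\ge100$, this factor would vanish at $t=-\operatorname{artanh}(1/\chi)$, which has modulus less than $1/80$. So $\abs\chi<100$.

The derivative of a weight with respect to its parameter has modulus at most $1/(2D)\le1$. By the chain rule, $\abs{\partial_iF_l}\le100$ for all $i$. Theorem~\ref{thm:cone} thus applies with $b=100$, $r=1/80$, and $\sigma=1/(100+480)=1/580$. \qed

\end{document}
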